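# A SHORT CONVERGENCE PROOF FOR GENERALIZED BUNDLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Frangioni's convergence theorem for bundle methods that minimize a finite convex function on $\mathbb R^n$ with a general convex stabilizing term. Under his hypotheses on the stabilizing term and the algorithm, or weaker ones, we obtain convergence of null steps, convergence of function values for $^*$-compact functions, and finite convergence for polyhedral functions that are bounded below. The proof rests on one identity for the master problem and two telescoping sums, and it uses no conjugate calculus. One auxiliary criterion of the original paper can fail when the proximal parameter is not bounded away from zero; we give a counterexample and prove a corrected form.

**Key words.** nondifferentiable optimization, bundle methods, aggregation

**AMS subject classification.** 90C25

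**Introduction.** Consider the problem

$$(\Pi)\qquad \inf_x\{f(x):x\in\mathbb R^n\},$$

where $f$ is finite and convex, and an oracle supplies its value and one subgradient at any point. A generalized bundle method finds a trial point by minimizing a lower model of $f$ plus a convex term $D_t$ that penalizes displacement from the current center. It then either moves the center (a *serious step*, SS) or keeps it and refines the model (a *null step*, NS).

Frangioni [Fr02] proved convergence for a class of terms $D_t$ that includes both penalties and trust regions. His main result occupies sections 5–7 of that paper. Under the standing conditions recalled in sections 1 and 3 below, it has four parts.

1. Along an infinite sequence of NS, the model error at the trial point tends to zero. This requires either that all cuts are eventually kept, or that $D_t$ is strictly convex and strongly coercive, with $t$ eventually constant or acting as a scale factor.
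2. With zero stopping tolerance, the centers minimize $f$ if $D_t$ is differentiable at $0$, $t$ does not vanish too fast, and $f$ is $^*$-compact.
3. Differentiability can be replaced by letting $t\to\infty$, provided that $D_t\to0$. If the center is eventually frozen, the trial points then minimize $f$ without $^*$-compactness.
4. If $f$ is polyhedral and bounded below, and the oracle and bundle satisfy finiteness conditions, suitable variants reach an optimum in finitely many steps.

We prove all four parts. The argument follows a single number, the gap $g_i$ between the value of $f$ at the center and the value of the master problem. A bound on $g_i$ bounds every sequence generated by the NS. Under either bundle rule, a model error above a given threshold is then at most a term of a telescoping series. The outer levels follow from one estimate of the aggregate slope in terms of $g_i$. The only theorem whose statement we restrict is the auxiliary criterion [Fr02, Theorem 6.3], in a case where it is false as written (Example 7.2).

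Sections 1–3 describe the stabilizing term, the master problem, and the algorithm. Sections 4–6 prove the theorem, one level at a time. Section 7 contains extensions, section 8 compares the proof with earlier ones, and section 9 concludes.

We write $zx$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, $v(\Pi)\ge-\infty$ for the infimum of $f$, and $S_l(f)=\{x:f(x)\le l\}$. We use two standard facts [Ro70, Theorems 23.8 and 24.7]. First, $\partial(F+G)=\partial F+\partial G$ for proper convex functions if one is finite near a point of the domain of the other. Second, the subgradients of a finite convex function are bounded on bounded sets.

## 1. Conditions on the stabilizing term

For $t>0$, let $D_t:\mathbb R^n\to[0,+\infty]$ be closed and convex. With the labels of [Fr02], we always assume the following.

- (P1) $D_t(0)=0$.
- (P2) The level sets of $D_t$ are bounded.
- Either (P3) $D_t$ is strongly coercive, that is, $D_t(d)/\|d\|\to\infty$ as $\|d\|\to\infty$, or (P3′) all models are bounded below by one constant $f_*$.
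- (P4) $D_t$ is nonincreasing in $t$.

The next conditions are assumed only where stated.

- (P3″) Condition (P3) holds, and $d\mapsto zd+D_t(d)$ has a unique minimizer $Q_t(z)$ for every $z$ and $t$.
- (P5) $D_t(d)\to0$ as $t\to\infty$, for every $d$.
- (P5′) Every $D_t$ is differentiable at $0$.

Our (P3″) holds if $D_t$ is strongly coercive and strictly convex. It also holds if the conjugate $D_t^*$ is finite and differentiable, in which case $Q_t(z)=\nabla D_t^*(-z)$. Two special forms will occur:

$$D_t=D/t,\qquad\text{for which } Q_t(z)=Q_1(tz),\tag{1.1}$$

$$D_t=tD(\cdot/t),\qquad\text{for which } Q_t(z)=tQ_1(z).\tag{1.2}$$

Put $M_t(r)=\sup\{D_t(d):\|d\|\le r\}$.

LEMMA 1.1. *Under* (P5′), $M_t(r)/r\to0$ *as* $r\downarrow0$. *Under* (P5), $M_t(r)\to0$ *as* $t\to\infty$. *Under* (P3″), *each $Q_t$ is continuous.*

*Proof.* The first claim says that the gradient vanishes at the minimizer $0$. For the second, $M_t(r)$ is at most the largest value of $D_t$ at a vertex of $[-r,r]^n$. For the third, comparison with $d=0$ gives $D_t(Q_t(z))\le\|z\|\|Q_t(z)\|$, so $Q_t$ is bounded on bounded sets. If $z_k\to z$, lower semicontinuity makes every cluster point of $Q_t(z_k)$ a minimizer for $z$, hence equal to $Q_t(z)$. ∎

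## 2. Properties of the master problem

Iteration $i$ starts with a center $\bar x_i$, a parameter $t_i>0$, and a finite convex model $f_i\le f$. It solves

$$\min_d\{f_i(\bar x_i+d)+D_{t_i}(d)\}.\tag{2.1}$$

The objective is closed and has bounded level sets, by (P3) or by (P3′) and (P2). Let $d_i$ be any solution and $x_i=\bar x_i+d_i$. Let $z_i$ be any vector with $z_i\in\partial f_i(x_i)$ and $-z_i\in\partial D_{t_i}(d_i)$; one exists by the sum rule. The oracle returns $s_i\in\partial f(x_i)$. The *aggregate* and the *cut*

$$a_i(x)=f_i(x_i)+z_i(x-x_i),\qquad \ell_i(x)=f(x_i)+s_i(x-x_i)$$

are affine minorants of $f$. The *predicted decrease*, the *gap*, and the *model error* are

$$p_i=f(\bar x_i)-f_i(x_i),\qquad g_i=p_i-D_{t_i}(d_i),\qquad \Delta_i=f(x_i)-f_i(x_i)\ge0.$$

Thus the optimal value of (2.1) is $f(\bar x_i)-g_i$.

LEMMA 2.1. *We have*

$$f(\bar x_i)-g_i=\min_d\{a_i(\bar x_i+d)+D_{t_i}(d)\},\tag{2.2}$$

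*and $d_i$ attains the minimum. Consequently $0\le g_i\le p_i$, and*

$$f(x)\ge f(\bar x_i)-g_i+z_i(x-\bar x_i)\qquad\forall x,\tag{2.3}$$

$$r\|z_i\|\le g_i+M_{t_i}(r)\qquad\forall r>0.\tag{2.4}$$

*Proof.* The first assertion restates $-z_i\in\partial D_{t_i}(d_i)$. Taking $d=0$ gives

$$f(\bar x_i)-g_i\le a_i(\bar x_i)\le f(\bar x_i).$$

Hence $g_i\ge0$, and the left inequality with $a_i\le f$ gives (2.3). The right inequality with (2.2) gives $-z_id\le g_i+D_{t_i}(d)$. Take the supremum over $\|d\|\le r$. ∎

## 3. The algorithm

Fix $m\in(0,1]$, $\mu\ge1$, and $\varepsilon\ge0$. A *run* of the two-level algorithm repeats these steps.

1. Solve (2.1) and call the oracle at $x_i$.
2. Make either an NS, $\bar x_{i+1}=\bar x_i$, or an SS, which moves the center to $x_i$ or to any point with no larger $f$-value.
3. Stop if $\sigma_i\le\varepsilon$, where $\sigma_i$ is any quantity with $g_i\le\sigma_i\le\mu g_i$. Otherwise choose $f_{i+1}$ and $t_{i+1}$.

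The stopping test of [Fr02] uses $\sigma_i=\alpha_i+\mu D_{t_i}^*(-z_i)$, where

$$\alpha_i=f(\bar x_i)-a_i(\bar x_i),\qquad D_{t_i}^*(-z_i)=-z_id_i-D_{t_i}(d_i).$$

These two numbers are nonnegative and sum to $g_i$. So that test is covered, and both numbers tend to zero whenever $g_i$ does.

**3.1. Assumptions on the steps and the bundle.** The *descent test* is

$$f(x_i)\le f(\bar x_i)-mp_i,\qquad\text{equivalently}\qquad\Delta_i\le(1-m)p_i.\tag{3.1}$$

- (R1) An SS is made only if (3.1) holds.

In every infinite sequence of consecutive NS, there must be an index $h$ such that the following hold for all $i\ge h$.

- (R2) $t_{i+1}\le t_i$ and $f_{i+1}\ge\max\{a_i,\ell_i\}$.
- (R3) The test (3.1) fails.
- (R4) One of two alternatives applies throughout the sequence:
  - *Retention:* $f_i\ge\ell_j$ whenever $h\le j<i$.
  - *Aggregation:* (P3″) holds, and either $t_i\equiv t_h$ or $D_t$ has the form (1.1) or (1.2).

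In [Fr02], (R1) and (R3) are rules (4.i) and (4.iii). Rule (R2) combines (4.ii), (4.iv), and monotonicity of the bundle strategy. Retention is condition (5.7) there, and aggregation covers the settings of Theorems 5.7 and 5.8.

As a variant, a run may be *frozen* at some iteration. From then on it makes only NS, (R3) is waived, and its stopping test is $\Delta_i\le\varepsilon$.

The *three-level algorithm* performs successive runs, each starting from the last center of its predecessor. The tolerances of the runs tend to $0$, and the lower bounds they impose on $t$ tend to $\infty$.

In every variant $f(\bar x_i)$ is nonincreasing. We call its limit $\underline f$.

**3.2. Assumptions on $f$.** The function $f$ is *$^*$-compact* if, whenever $l'\ge l>v(\Pi)$, the distance to $S_l(f)$ is bounded on $S_{l'}(f)$. This property enters only through the next lemma.

LEMMA 3.1. *If $f$ is $^*$-compact, and $g_i\to0$ and $z_i\to0$ along an infinite set of iterations, then $\underline f=v(\Pi)$.*

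*Proof.* Suppose $\underline f>l>v(\Pi)$. There are $y_i\in S_l(f)$ with $y_i-\bar x_i$ bounded. Setting $x=y_i$ in (2.3) and passing to the limit gives $l\ge\underline f$, a contradiction. ∎

For finite convergence we use the following condition.

- (F) The function $f$ is polyhedral, and the oracle can return only finitely many cuts. In an infinite NS sequence without retention, $t_i$ is eventually constant and only finitely many models occur.

The last requirement is what a "safe" strategy provides in [Fr02]: it forms finitely many aggregates, so only finitely many bundles are possible.

## 4. Null steps (1st level)

Consider an infinite sequence of consecutive NS, frozen or not. Translate the center to $0$, so that $x_i=d_i$. All indices in this section are at least $h$.

LEMMA 4.1. *Under* (R2), *the sequence $g_i$ is nonincreasing, and $z_i$, $d_i$, and $s_i$ are bounded.*

*Proof.* Since $f_{i+1}+D_{t_{i+1}}\ge a_i+D_{t_i}$, (2.2) gives $g_{i+1}\le g_i$. Then (2.3) gives

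$$\|z_i\|\le g_h+\max_{\|x\|\le1}f(x)-f(0).$$

Under (P3), $d_i$ is bounded because $D_{t_h}(d_i)\le D_{t_i}(d_i)\le-z_id_i$. Under (P3′), it is bounded because $D_{t_h}(d_i)\le D_{t_i}(d_i)\le p_i\le f(0)-f_*$. Hence $s_i\in\partial f(d_i)$ is bounded too. ∎

In particular, $g_i$ can drop by a fixed amount only finitely often. The "strictly monotone" strategies of [Fr02] require such a drop between removals of cuts, so with the cutting plane model they satisfy retention.

THEOREM 4.2. *Assume* (R2) *and* (R4).

(i) *$\Delta_i\to0$.*

(ii) *If also* (R3) *holds, $m<1$, $D_t$ has the form* (1.2), *and $\sum t_i=\infty$, then $\liminf\Delta_i/t_i=0$.*

*Proof.* Put $\tau_i=1$ for (i) and $\tau_i=t_i$ for (ii). Fix $\eta>0$ and let $I=\{i:\Delta_i\ge\eta\tau_i\}$. It suffices to show that $\sum_{i\in I}\Delta_i<\infty$. Indeed, this gives $\sum_{i\in I}\tau_i<\infty$, so $I$ is finite in (i) and omits infinitely many indices in (ii).

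*Aggregation.* For $\gamma\in(0,1]$, the function $a_i+\gamma(\ell_i-a_i)+D_{t_i}$ lies below $f_{i+1}+D_{t_{i+1}}$. Its minimizer is $y_i=Q_{t_i}(z_i+\gamma(s_i-z_i))$. By (2.2),

$$f(0)-g_{i+1}\ \ge\ (a_i+D_{t_i})(y_i)+\gamma(\ell_i-a_i)(y_i)\ \ge\ f(0)-g_i+\gamma(\ell_i-a_i)(y_i).$$

Since $(\ell_i-a_i)(d_i)=\Delta_i$, this yields

$$\Delta_i\le\frac{g_i-g_{i+1}}{\gamma}+\|s_i-z_i\|\,\|y_i-d_i\|.\tag{4.1}$$

Now $d_i=Q_{t_i}(z_i)$, and the map $Q_{t_i}$ is $Q_{t_h}$, $Q_1(t_i\,\cdot)$, or $t_iQ_1$. The sequences $z_i,s_i,t_i$ are bounded, and $Q_{t_h}$ and $Q_1$ are uniformly continuous on bounded sets. So one sufficiently small $\gamma$ makes the last term of (4.1) at most $\eta\tau_i/2$ for every $i$. For $i\in I$ we obtain $\Delta_i\le2(g_i-g_{i+1})/\gamma$. Therefore $\sum_{i\in I}\Delta_i\le2g_h/\gamma$.

*Retention.* For $j<i$ we have $f_i\ge\ell_j$, so

$$\Delta_i\le(\ell_i-\ell_j)(d_i)\le\ell_i(0)-\ell_j(0)+\|s_i-s_j\|\,\|d_i\|.\tag{4.2}$$

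There is a $C>0$ with $\|d_i\|\le C\Delta_i$ on $I$. In (i), this holds because $d_i$ is bounded. In (ii), choose $R$ so that $D>1$ on the sphere of radius $R$. Convexity gives $\|u\|\le R(1+D(u))$ for all $u$. Taking $u=d_i/t_i$ and using (R3),

$$\|d_i\|\le R(t_i+p_i)\le R\Big(\frac1\eta+\frac1{1-m}\Big)\Delta_i\qquad(i\in I).$$

As $s_i$ is bounded, $I$ splits into finitely many classes, within each of which $\|s_i-s_j\|\le1/(2C)$. For consecutive members $j<i$ of a class, (4.2) gives $\Delta_i\le2(\ell_i(0)-\ell_j(0))$. These bounds telescope, and $\ell_i(0)\le f(0)$. Hence each class has a finite sum. ∎

**4.1. The polyhedral case.** The same two inequalities show that the error eventually vanishes.

THEOREM 4.3. *Under* (R2), (R4), *and* (F), *$\Delta_i=0$ for all large $i$. Hence no run contains an infinite sequence of consecutive NS, even if $m=1$ and $\varepsilon=0$.*

*Proof.* With retention, (4.2) shows that $\Delta_i>0$ only if $\ell_i$ differs from $\ell_h,\dots,\ell_{i-1}$. This happens finitely often. Without retention, $g_i$ is nonincreasing and takes finitely many values, so it is eventually constant. Letting $\gamma\downarrow0$ in (4.1) then gives $\Delta_i=0$. Finally, $\Delta_i=0$ stops a frozen run and contradicts (R3) in an unfrozen one. ∎

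## 5. Serious steps (2nd level)

Consider one unfrozen run satisfying (R1)–(R4), and assume that $m<1$ or that (F) holds. If the run is infinite, let $J$ be the set of its SS when there are infinitely many, and its final sequence of NS otherwise.

THEOREM 5.1. *If the run is infinite and $\underline f>-\infty$, then $g_i\to0$ along $J$. Hence, for $\varepsilon>0$, either the run stops or $f(\bar x_i)\to-\infty$.*

*Proof.* Each SS decreases $f$ by at least $mp_i\ge mg_i$. If $J$ consists of SS, it follows that $\sum_Jg_i<\infty$. Otherwise Theorem 4.3 excludes (F), so $m<1$. Then (R3) gives $g_i\le p_i<\Delta_i/(1-m)$ for large $i$, and Theorem 4.2(i) applies. The last assertion follows from $\sigma_i\le\mu g_i$. ∎

To obtain optimality, we require of an infinite run that

$$\text{either (a) }\ \underline t:=\inf_{i\in J}t_i>0,\qquad\text{or (b) } D_t\text{ has the form (1.2) and }\sum_{i\in J}t_i=\infty.\tag{5.1}$$

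THEOREM 5.2. *Assume* (P5′), (5.1), *and $\varepsilon=0$. If the run stops, its center is optimal. If it is infinite, the following hold.*

(i) *If $\underline f>-\infty$, then $g_i\to0$ and $z_i\to0$ along an infinite set $K\subseteq J$. In case* (a) *one can take $K=J$.*

(ii) *If $f$ is $^*$-compact, then $f(\bar x_i)\to v(\Pi)$.*

(iii) *The same conclusion holds for any $f$ if $\liminf_{i\in K}z_i\bar x_i\le0$ for a set $K$ as in* (i).

*Proof.* If the run stops, then $g_i=0$. Dividing (2.4) by $r$ and letting $r\downarrow0$ gives $z_i=0$, so $\bar x_i$ is optimal by (2.3). Now let the run be infinite. We may assume $\underline f>-\infty$, since otherwise there is nothing to prove.

In case (a), (2.4) gives

$$\|z_i\|\le\frac{g_i}{r}+\frac{M_{\underline t}(r)}{r}\qquad(i\in J).$$

In case (b), $g_i/t_i\to0$ along some infinite $K\subseteq J$. For SS this follows from $\sum_Jg_i<\infty=\sum_Jt_i$. For NS it follows from $g_i<\Delta_i/(1-m)$ and Theorem 4.2(ii). With radius $rt_i$, (2.4) reads

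$$\|z_i\|\le\frac{g_i}{rt_i}+\frac{M_1(r)}{r}.$$

In either case, letting $i\to\infty$ along $K$ and then $r\downarrow0$ proves (i). Lemma 3.1 gives (ii). Under the hypothesis of (iii), passing to the limit in (2.3) gives $f(x)\ge\underline f$ for every $x$. ∎

**5.1. The polyhedral case.** A polyhedral function has finitely many distinct subdifferentials, all closed. Those that miss $0$ stay a positive distance from it. Hence there is a $\rho>0$ such that

$$z\in\partial f(x),\ \|z\|<\rho\quad\Longrightarrow\quad x\text{ is optimal}.\tag{5.2}$$

Moreover, $a_i\le f$ and (2.3) give, respectively,

$$\Delta_i=0\ \Rightarrow\ z_i\in\partial f(x_i),\qquad g_i=0\ \Rightarrow\ z_i\in\partial f(\bar x_i).\tag{5.3}$$

THEOREM 5.3. *Assume* (F), (P5′), (5.1), *$m=1$, and $\varepsilon=0$. If $f$ is bounded below, the run stops at an optimal point.*

*Proof.* Suppose the run is infinite. By Theorem 4.3 it has infinitely many SS, and each has $\Delta_i=0$ by (3.1). By Theorem 5.2(i), (5.2), and (5.3), one of them reaches an optimal point. The next SS cannot decrease $f$, so it has $g_i=0$ and the run stops, a contradiction. The final center is optimal by Theorem 5.2. ∎

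## 6. Increasing the proximal parameter (3rd level)

Consider the three-level algorithm, with runs that may be frozen. If $m<1$ and the tolerances are positive, a frozen run stops by Theorem 4.2(i). An unfrozen run either stops or drives $f$ to $-\infty=v(\Pi)$, by Theorem 5.1. It remains to treat the case where every run stops.

In this section, $i$ denotes the last iteration of the $i$th run, and $\varepsilon_i$ the tolerance of that run. Thus $t_i\to\infty$ and $\varepsilon_i\to0$.

THEOREM 6.1. *Assume* (P5), *and suppose that every run stops.*

(i) *If $f$ is bounded below, then $z_i\to0$.*

(ii) *If no run is frozen and $f$ is $^*$-compact, then $f(\bar x_i)\to v(\Pi)$.*

(iii) *If all sufficiently late runs are frozen from their start, then $f(x_i)\to v(\Pi)$.*

*Proof.* By (2.4) and Lemma 1.1, $\limsup\|z_i\|\le(\sup_ig_i)/r$ for every $r>0$. So $z_i\to0$ whenever $g_i$ is bounded.

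Each run ends with $g_i\le\varepsilon_i$ or $\Delta_i\le\varepsilon_i$. In the second case, $g_i\le p_i\le f(\bar x_1)-v(\Pi)+\varepsilon_i$. This proves (i).

In (ii), $g_i\to0$, so $z_i\to0$ and Lemma 3.1 applies.

In (iii), let $\bar x$ be the final center. For every $x$ and large $i$, optimality in (2.1) gives

$$f(x_i)\le f_i(x_i)+\varepsilon_i\le f(x)+D_{t_i}(x-\bar x)+\varepsilon_i,$$

and the right side tends to $f(x)$. ∎

**6.1. The polyhedral case.** Here the tolerances can be zero.

THEOREM 6.2. *Assume* (F) *and* (P5), *and let $f$ be bounded below. If every run has tolerance $0$ and makes finitely many SS, then every run stops, and $\bar x_i$ or $x_i$ is optimal for all large $i$.*

*Proof.* By Theorem 4.3 every run stops, with $g_i=0$ or $\Delta_i=0$. Apply Theorem 6.1(i), (5.3), and (5.2). ∎

This completes the proof of the main result.

## 7. Extensions

For $m<1$, one may replace $p_i$ by $g_i$ in the first form of (3.1). An SS still decreases $f$ by at least $mg_i$, and failure of the new test implies failure of (3.1). Nothing else was used in sections 4–6 when $m<1$. Disaggregated models are also covered, because the inequalities in (R2) and in the retention rule can be summed over components.

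**7.1. Constraints.** Add the constraint $\bar x_i+d\in X$ to (2.1), where $X$ is closed, convex, and contains the centers. As in [Fr02], assume that $D_t$ is finite near $0$. Now $z_i=\bar z_i+w_i$, with $\bar z_i\in\partial f_i(x_i)$ and $w_i$ normal to $X$ at $x_i$. Rule (R2) is imposed with $\bar a_i(x)=f_i(x_i)+\bar z_i(x-x_i)$ in place of $a_i$.

Section 4 applies to $\bar a_i$ and $\bar z_i$ once the indicator of $X-\bar x$ is added to $D_t$. This preserves all its hypotheses except the form (1.2). For that form, Lemma 4.1 still bounds $\bar z_i,d_i,s_i$, and the retention argument is unchanged.

For aggregation under (1.2), inequality (4.1) holds with the original $z_i$ and $D_t$, because $a_i\le\bar a_i$ on $X$. Only a bound on $z_i$ is missing. Put $u_i=d_i/t_i$. From $-z_i\in\partial D(u_i)$ and $w_iu_i\ge0$ we get

$$-z_iu-D(u)\le-\bar z_iu_i-D(u_i)\qquad\forall u.$$

The right side is bounded above by strong coercivity, and $D$ is bounded near $0$. Hence $z_i$ is bounded.

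Finally, Lemma 2.1 holds with $x\in X$ in (2.3). So sections 5 and 6 apply to the restriction of $f$ to $X$, with $X$ polyhedral for the finite convergence results.

**7.2. Dropping $^*$-compactness.** For even terms of the form (1.2), no condition on the level sets of $f$ is needed.

THEOREM 7.1. *Consider an infinite run as in Theorem* 5.2, *with the test* (3.1) *and case* (b) *of* (5.1). *If $D$ is even and every SS sets $\bar x_{i+1}=x_i$, then $f(\bar x_i)\to v(\Pi)$.*

*Proof.* With finitely many SS, Theorem 5.2(iii) applies. Otherwise index only the SS, and suppose that $f(x)\le\underline f-c$ for some $x$ and $c>0$. Then

$$\sum_i\big(g_i+D_{t_i}(d_i)\big)=\sum_ip_i<\infty.$$

Choose $k$ with $\sum_{j\ge k}D_{t_j}(d_j)\le c/4$. By (P5′), there is a $T>0$ with $D_T(\bar x_k-x)\le c/4$. For $i\ge k$, put $T_i=T+t_k+\dots+t_i$. Evenness and Jensen's inequality give

$$D_{T_i}(x-\bar x_i)=D_{T_i}(\bar x_i-x)\le D_T(\bar x_k-x)+\sum_{j=k}^{i-1}D_{t_j}(d_j)+D_{t_i}(0)\le c/2.$$

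Let $\theta=t_i/T_i$ and $d=\theta(x-\bar x_i)$. Then $D_{t_i}(d)\le\theta c/2$ and $f(\bar x_i+d)\le f(\bar x_i)-\theta c$. By (2.2), $g_i\ge ct_i/(2T_i)$.

But $\sum t_i/T_i$ diverges, since $\sum_{i=j+1}^Nt_i/T_i\ge1-T_j/T_N\to1$ for every $j\ge k$. This contradicts $\sum g_i<\infty$. ∎

The next example shows that evenness cannot be omitted. It also shows that, in case (b), $K$ cannot be replaced by $J$ in Theorem 5.2(i) or (iii).

*Example* 7.2. For $k\ge1$, put

$$c_k=1+2^{-k},\quad w_k=(2^{-k},-4^{-k}),\quad y_k=c_k(3\cdot2^{k-1},\,2\cdot4^{k-1}),\quad e_k=y_{k+1}-y_k.$$

Let $F(y)=\sup_jw_jy$, which is finite, convex, and nonnegative. With $q=2^{k-1-j}$ we have $w_jy_k=c_k(3q-2q^2)$. It follows that $F(y_k)=c_k$, that $F(y)=w_ky$ on the segment $[y_k,y_{k+1}]$, and that

$$w_ke_k=-2^{-k-1},\qquad w_je_k\ge q(4c_{k+1}-3c_k)>0\quad(j>k).$$

Choose $T_k\ge1$ successively, so large that $u_k=e_k/T_k$ satisfies $\|u_k\|\le1$ and $w_ju_k\ge w_ju_j$ for $j<k$. This is possible because $w_ju_j<0$. Define

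$$E(u)=\sup_j\max\{0,\,w_j(u_j-u)\}$$

on the closed unit ball, and $E=+\infty$ outside it. Then $E(0)=E(u_k)=0$ and $-w_k\in\partial E(u_k)$. The $j$th term vanishes near $0$ and is at most $\|w_j\|\|u\|$, so $E(u)=o(\|u\|)$.

On $\mathbb R^3$, take

$$f(y,\xi)=F(y)+\max\{0,\xi+1\},\qquad D(u,\omega)=E(u)+\omega^2/2,$$

with $D_t$ as in (1.2), $m=1/3$, and $\varepsilon=0$. Conditions (P1)–(P5) and (P5′) hold. From the center $(y_k,2^{-k}-1)$, make the following two steps.

| Step | $t$ | Model | $z$ | $d$ |
|---|---|---|---|---|
| First | $2^{-k-1}$ | $w_ky+\xi+1$ | $(w_k,1)$ | $t(u_k,-1)$ |
| Second | $T_k-2^{-k-1}$ | $w_ky$ | $(w_k,0)$ | $t(u_k,0)$ |

The first has $\Delta=0$. The second has $\Delta=2^{-k-1}$ and $p=(1+t/T_k)\Delta\ge\frac32\Delta$. Both pass (3.1), and together they lead to $(y_{k+1},2^{-k-1}-1)$.

The product $z\bar x$ equals $2^{1-k}$ at the first step and is at least $1$ at the second. Thus $\sum t_i=\infty$ and $\liminf z_i\bar x_i=0$. Nevertheless $z_i\not\to0$, and $f(\bar x_i)\to1>0=v(\Pi)$.

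## 8. Comparisons

**8.1. The original proof.** The statements correspond as follows.

| In [Fr02] | Here |
|---|---|
| Theorems 5.7, 5.8, 5.9 | Theorem 4.2(i) |
| Theorem 5.11 | Theorem 4.3 |
| Theorem 5.10, Lemma 6.1 | Theorem 5.1 |
| Theorems 6.2, 6.3, 6.4 | Theorem 5.2 |
| Theorem 6.6 | Theorem 5.3 |
| Theorems 7.1, 7.2, 7.3 | Theorem 6.1 |
| Theorem 7.5 (where boundedness below is implicit) | Theorem 6.2 |

Theorem 5.9 of [Fr02] assumes bounded $d_i$ in place of (P3) or (P3′). Our retention argument covers this version too, since it uses those conditions only for existence and boundedness of $d_i$.

In case (b) of (5.1), [Fr02] infers $z_i\to0$ from a summability estimate that yields only a subsequence. Its Theorem 6.3 must therefore be read along that subsequence, as Example 7.2 shows. Its Theorem 6.4 holds as stated. That includes a final NS sequence with $t_i\to0$ and $\sum t_i=\infty$, which is the only reason for part (ii) of Theorem 4.2.

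The proof is shorter for three reasons.

- **Boundedness.** Reading $z_i$ as an approximate subgradient at the fixed center bounds it at once. This replaces Lemmas 5.2–5.6 of [Fr02] and removes their side conditions on $t$ and $D_t$.
- **Aggregation.** Inequality (4.1) with one fixed weight replaces the dual line search, the reverse moduli of continuity, and the forcing functions of its section 5.2. The inequality remains quantitative: for $D_t=\|\cdot\|^2/(2t)$, its last term is $\gamma t_i\|s_i-z_i\|^2$.
- **Outer levels.** Inequality (2.4) serves the second level with small $r$ and the third with large $r$. The dual conditions on $D_t^*$, their equivalence theorem (Theorem 3.1), and Lemmas 4.3, 4.4, and 7.4 are no longer needed.

The framework and $^*$-compactness are Frangioni's. So are the arguments for Lemma 3.1 and Theorem 5.2(iii), the finiteness ideas behind Theorem 4.3 and (5.2), and, in dual form, the last estimate of section 7.1. Inequality (4.2) is his (5.10), and it goes back to the analysis of the cutting plane method [Ke60].

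**8.2. Other proofs.** We know of no other proof at the generality of [Fr02]. Aggregation goes back to [Ki83], and the use of minimal assumptions on the model to [CL93]. Boundedness of approximate subdifferentials is classical [HL93]. Nonquadratic terms were treated in [Au87], for smooth strictly convex terms and fixed $t$, and in [Ki99], for Bregman terms.

The short analyses in [CL93, DG23, LM21] rely on a quadratic term. Among them, [DG23] also organizes the proof around a proximal gap. The closest precedent for (4.1) is [LM21], which mixes the aggregate and the new cut with a fixed weight and then uses strong convexity. Here continuity of $Q_t$ suffices. In the dual, this mixing is a conditional gradient step [Ba15, Li24].

For the Euclidean term, Theorem 7.1 is classical [CL93, HL93]. Related results for steepest descent in $\ell_p$ norms, without existence of minimizers, appear in [DST22].

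## 9. Conclusions

The convergence theory of generalized bundle methods follows from the identity (2.2) and the telescoping inequalities (4.1) and (4.2). Penalties and trust regions, the outer levels, and the polyhedral case all use the same estimates. Duality remains useful for interpreting and implementing these methods, but their convergence requires only the optimality condition of the master problem.
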